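# COMMON CAUSE: WHEN COUPLED LAYERS SHARE A CURVATURE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer that keeps oscillating under Muon sends a curvature gradient to the rest of the model. We determine when several interacting layers send the gradient of one shared objective. With two or more separately normalized groups, every attracting centered cycle has an objective exactly when each update is itself a gradient map. Otherwise some architecture makes curvature circulate forever. Exact orthogonalization passes this test, while Frobenius normalized fractional powers and finite Newton–Schulz iterations fail. For steepest descent in a semialgebraic norm, we prove that the noisy coupled iteration follows the subgradient flow of generalized sharpness, including through ties and changes of rank. This needs a landscape condition that always holds for wide layers with whitened inputs. On such layers, every semialgebraic monotone norm of curvature can be installed as the implicit objective, and blockwise Muon descends the value of a semidefinite program that can remove all curvature between blocks in finite time.

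## 1 INTRODUCTION

When a normalized optimizer reaches a minimum, its steps keep their length, and the layer continues to move. This motion produces gradients on the parameters that control curvature (Arora et al., 2022; Cohen et al., 2024). With Muon (Jordan et al., 2024), many layers move at once, each with its own normalization, and the Hessian couples their oscillations.

We ask whether these layers push the remaining parameters toward a common goal. Anonymous (2026) raised this question and answered it for one square layer with whitened inputs, near an attracting cycle with simple spectrum. Spectral powers have a scalar objective in that setting, while five Newton–Schulz steps can lose it. That work closes by proposing that parameter grouping shapes the objective, and that updates could be designed around a desired curvature geometry.

We keep its update equations and allow any number of layers, any positive definite joint Hessian, and any scale invariant rule. The answer changes as soon as a second layer moves. An objective then exists exactly when every update is a gradient map, a condition that excludes the powers favored by the single layer analysis.

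For the gradient maps that come from norms, we follow the complete iteration. The oscillating layers maximize curvature over the unit ball, and the receiving parameters descend that maximum. On wide layers the inner problem is convex in the covariance. This solves the design problem and gives the objective selected by every grouping of rows. Formal statements and proofs are in Appendices A–E.

## 2 Preliminaries

### 2.1 Coupled Layers

Let $E=(E^1,\dots,E^L)$ collect the displacements of $L$ parameter groups from their minimizer, with the Frobenius inner product. The remaining parameters $y$ determine a symmetric operator $A(y)\succ0$, and we call the map $y\mapsto A(y)$ an architecture. The loss and fast gradient are

$$\ell_t(y,E)=f(y)+\tfrac12\langle E,A(y)E\rangle+\langle\Xi_t,E\rangle,\qquad G_t=A(y_t)E_t+\Xi_t. \tag{1}$$

For $\eta>0$, $0\le\beta<1$, and $0<\rho<1$, we use

$$\begin{aligned}M_t&=\beta M_{t-1}+(1-\beta)G_t,& N_t&=\beta M_t+(1-\beta)G_t,\\ E_{t+1}&=\rho E_t-\eta\,\phi(N_t),& y_{t+1}&=y_t-\gamma\Psi(S_t).\end{aligned}\tag{2}$$

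The slow input $S_t$ is obtained from $\nabla_y\ell_t$ by the same Nesterov filter, with its own fixed coefficient and zero initial buffer. With $a=\eta/(1+\rho)$, the entries of the noise are independent $N(0,a^2\sigma^2)$ variables. The periodic model of Anonymous (2026) has $L=1$, $\sigma=0$, $f=0$, $y=C$, and $A[E]=CE$.

### 2.2 Centered Cycles

Suppose $\phi$ is odd and unchanged by positive scaling of its input. At frozen $A$ and zero noise, the oscillation $E_t=(-1)^tau$ is a trajectory exactly when

$$u=\phi(Au).\tag{3}$$

We call $u$ a cycle. Both phases exert the force $\frac{a^2}2uu^\top$ on $A$, so the receiving group sees

$$g(y,u)=\nabla_y\Big[f(y)+\tfrac{a^2}{2}\langle u,A(y)u\rangle\Big],\tag{4}$$

with $u$ held fixed. A branch $u(A)$ has a scalar objective if $uu^\top$ is locally a positive multiple of a gradient in $A$.

## 3 Shared Objectives

### 3.1 Gradient Updates

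The force can be studied without solving the cycle equation. Writing $g=Au$ for the input and differentiating gives

$$\langle u,dA\,u\rangle=\langle\phi(g),dg\rangle-\langle g,d\phi(g)\rangle.\tag{5}$$

The right side involves only the update rule, and it is a sum over groups. With one group, a positive multiplier can absorb some asymmetry of $\mathrm D\phi$. With two groups, that multiplier also changes the relative weight of the other group, and the repair is no longer available.

We prove that for $L\ge2$, all attracting cycles have scalar objectives exactly when each group's update is a gradient map (Theorem A.1). If one update fails, there is a closed loop of Hessians along which the force always points the same way. The discrete iteration travels around this loop forever, so a different metric cannot restore an objective.

### 3.2 Spectral Rules

For an input $N=U\operatorname{diag}(\sigma_i)V^\top$, consider the Muon family

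$$\Phi_P(N)=U\operatorname{diag}\big(P(\sigma_i/\|N\|_F)\big)V^\top.\tag{6}$$

With at least three singular values, the only analytic members that pass are $P(s)=c_0+c_1s$, which combine exact orthogonalization with the normalized gradient (Corollary A.2). Thus the compatibility of fractional powers is special to an isolated layer.

The obstruction comes from the normalization. Dividing by the Schatten $(1+\alpha)$ norm makes the power $s^\alpha$ the gradient of that norm, which restores the objective for every architecture.

## 4 Curvature Tracking

### 4.1 Sharpness Ascent

The main gradient maps are steepest directions. For the unit ball $K$ of a norm, put

$$h(g)=\max_{u\in K}\langle u,g\rangle,\qquad \phi(g)\in\partial h(g),\qquad V(A)=\max_{u\in K}\langle u,Au\rangle.\tag{7}$$

Exact Muon takes $K$ to be a product of spectral norm balls, whose radii are relative learning rates. Blocks of size one give sign updates. The function $V$ is the generalized sharpness of Islamov et al. (2026), and we write $\mathcal U(A)$ for its maximizers.

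After removing the alternating sign, the fast iteration increases an energy whose maximum is $V/2$. This holds globally when

$$\frac{1-\rho}{2(1+\rho)}>\frac{\beta^2}{(1+\beta)(1+2\beta)}.\tag{8}$$

The condition covers every $\rho$ when $\beta=0$, and every $\beta$ when $\rho\le1/2$. It is sharp over norms, since reversing the strict inequality permits attracting orbits of longer period. For all other momenta, a corrected energy increases near the optimal cycles wherever $h$ is smooth. This smoothness is automatic for Muon (Appendix B).

### 4.2 Slow Limit

As $y$ moves, an optimal cycle can become a saddle. Noise is needed to leave it, since a noiseless layer with $A[E]=CE$ can remain in its initial row space forever. We use the scaling $\gamma=e^{-c/\sigma^2}$ and let $\sigma\to0$.

Assume that local maximizers in (7) with nearly optimal value are optimal. For Muon at every momentum, started near an optimal cycle and with $c$ small, a Euclidean receiver converges on time $s=\gamma t$ to

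$$\dot y\in-\partial\mathcal V(y),\qquad \mathcal V(y)=f(y)+\tfrac{a^2}2V(A(y)).\tag{9}$$

If (8) holds and every local maximizer is optimal, the same is true for every semialgebraic norm and every initial fast state (Theorem D.1). Neither case requires simple spectrum, a unique covariance, or a smooth branch.

The theorem also gives the limit for nonlinear receivers. Any receiver with $\langle\Psi(g),g\rangle\ge0$ descends $\mathcal V$ wherever it is differentiable. There the fast rule chooses the objective, and the receiver chooses how to descend it.

## 5 Objective Design

### 5.1 Wide Layers

Let $E\in\mathbb R^{k\times n}$ with $n\ge k$, and take whitened inputs, so that $A[E]=CE$. If $K$ constrains only $X=UU^\top$, the inner problem maximizes $\langle C,X\rangle$ over a convex set. Its local maximizers are then optimal for every $C$.

We can reverse this construction. Given a convex, homogeneous, monotone, and positive measure $V(C)$, choose

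$$K_V=\{U:\operatorname{tr}(U^\top CU)\le V(C)\text{ for all }C\succeq0\}.\tag{10}$$

Steepest descent in this norm installs $V$ as the curvature objective for every architecture $C(y)$. No other measures arise from (7) (Theorem E.1). For example, the sum of the $r$ largest curvatures comes from the constraints $\|U\|_{\rm op}\le1$ and $\|U\|_F^2\le r$, whose update rescales and clips singular values.

### 5.2 Parameter Grouping

Now split the rows into blocks and orthogonalize each block separately. The objective becomes

$$V(C)=\max\{\langle C,X\rangle: X\succeq0,\ X_{ll}=I\text{ for every block }l\}.\tag{11}$$

One block gives $\operatorname{tr}C$. Two blocks give $\operatorname{tr}C+2\|C_{12}\|_*$. Single rows give the semidefinite program used for Max-Cut.

Splitting therefore adds a nonsmooth penalty on curvature between blocks. If the receiver controls that curvature directly, the limiting flow removes all of it in finite time, while unsplit Muon leaves it unchanged (Corollary E.2). The Hessian acquires the block structure chosen for the optimizer. At the endpoint every feasible $X$ is optimal, so this conclusion depends on tracking through ties.

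## 6 Discussion

Our results separate two requirements for an implicit objective. Each cycle has a potential when the updates are gradient maps. These potentials join into one function when the oscillation can find the optimal cycle, which width guarantees for whitened layers. A narrow layer can instead have two attracting cycles with opposite forces (Appendix E.3).

We inherit decay toward the fast minimizer from Anonymous (2026), and it centers the oscillation in our proofs. Decay toward a different point and the case $\rho=1$ are outside these results. Our slow limit also uses an exponential separation of scales and supplies no rate.

## 7 Related Work

Arora et al. (2022) prove that perturbed normalized gradient descent reduces the top Hessian eigenvalue near a manifold of minima, assuming an eigengap. Cohen et al. (2024) derive central flows heuristically, including a Max-Cut program for the stationary RMSProp preconditioner. In (11), that program arises from width with no second moment buffer. Anonymous (2026) supplies our model, the scalar objective question, and the stability polynomial used in Appendix B.

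Norm based updates are developed by Bernstein & Newhouse (2024) and Pethick et al. (2025), block orthogonalization by Khaled et al. (2026), and updates from monotone covariance gauges by Peyré (2026). Islamov et al. (2026) observe generalized sharpness at the edge of stability, and Zaika & Shumaylov (2026) find coexisting attracting directions for non-Euclidean descent. Gonon et al. (2026) and Jawanpuria et al. (2026) establish persistent Muon motion on fixed quadratics. We study how that motion changes the curvature.

Several tools have earlier sources. At $\rho=\beta=0$, our ascent is the generalized power method (Journée et al., 2010), and energy proofs of period two go back to Goles & Olivos (1980). Our polygon example follows the rotating cycles of Goujaud et al. (2023). Selection by small noise follows Freidlin & Wentzell (1984), with a noise shift in the spirit of asymptotic coupling (Hairer et al., 2011). The landscape facts in Appendix E are classical (Brockett, 1991; Burer & Monteiro, 2005).

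## 8 Conclusion

Interacting normalized layers share a curvature objective on their cycles exactly when their updates are gradient maps. For steepest descent on wide whitened layers, the complete iteration follows this objective through changes of rank. The update norm and the parameter grouping then determine which curvature the surrounding model reduces.

## 9 AI USE STATEMENT

The results, proofs, and text of this paper were produced by an AI model.

# APPENDIX

## A Cycle Forces

### A.1 Alternating Coordinates

Put $b=(1-\beta)a/(1+\beta)$ and $\theta=\beta^2/(1+2\beta)$. Define

$$x_t=(-1)^tE_t/a,\qquad w_t=-(-1)^tM_{t-1}/b,\qquad v_t=(-1)^t\phi(N_t).$$

For a reference Hessian $A$, write $(-1)^tG_t/a=Ax_t+e_t$, and call $e_t$ the disturbance. With a superscript $+$ for the next step, (2) becomes

$$\begin{aligned}v&=\phi\big((1+\theta)(Ax+e)-\theta w\big),\\ x^+&=-\rho x+(1+\rho)v,\\ w^+&=-\beta w+(1+\beta)(Ax+e).\end{aligned}\tag{12}$$

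Here we removed the positive factor $b(1+2\beta)$ from the input. At $e=0$, the fixed states $z=(x,w)$ are exactly the pairs $(u,Au)$ satisfying (3). A cycle is *attracting* if the derivative of (12) there has spectral radius below one.

### A.2 Classification

Let $\phi(g)=(\phi_1(g_1),\dots,\phi_L(g_L))$, where each $\phi_l$ is odd and scale invariant. Assume that $\phi_l$ is smooth and $\langle\phi_l(g_l),g_l\rangle>0$ on an open cone $\Omega_l$. We consider cycles whose input $Au$ lies in $\Omega=\prod_l\Omega_l$.

**Theorem A.1 (Shared objectives).** *For $L\ge2$, the following are equivalent.*

1. *Each $\phi_l$ is a gradient on $\Omega_l$.*
2. *Along every attracting branch, $uu^\top=\nabla_A\langle u(A),Au(A)\rangle$.*
3. *Every attracting branch has a scalar objective.*
4. *There is no smooth periodic family $(A(y),u(y))$ of attracting cycles, $y\in\mathbb R$, with $\langle u,A'(y)u\rangle>0$ everywhere.*

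*If they fail, there is a periodic architecture with the following property. For $f=0$, $\sigma=0$, small $\gamma$, and gradient or sign descent on $y$, an open set of initial states has $y_t\to-\infty$ at linear speed.*

*Proof.* Let $B=\mathrm D\phi(Au)A$. An eigenvector $x$ of $B$ with eigenvalue one would give a fixed vector $(x,Ax)$ of the linearization of (12). At an attracting cycle, $I-B$ is therefore invertible, and the implicit function theorem gives a smooth branch. Its input $g(A)=Au(A)$ satisfies

$$dg=(I-A\,\mathrm D\phi)^{-1}dA\,u.$$

Since $u\ne0$, the map $A\mapsto g$ is a submersion. By (5), the force form $\omega=\langle u,dA\,u\rangle$ is the pullback of

$$\vartheta=\sum_l\vartheta_l,\qquad \vartheta_l=2\langle\phi_l,dg_l\rangle-d\langle\phi_l,g_l\rangle.\tag{13}$$

Scale invariance gives $\mathrm D\phi_l(g_l)g_l=0$. If $\mathrm D\phi_l$ is symmetric, it follows that $\phi_l=\nabla\langle\phi_l,g_l\rangle$. Thus (1) gives $\vartheta=d\langle\phi,g\rangle$. This proves (2) and (4), and (2) implies (3).

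Suppose (1) fails. Then some $\mathrm D\phi_l$ is asymmetric at a point $g\in\Omega$, so $d\vartheta(p,q)\ne0$ for two directions $p,q$ in group $l$. Choose another group $m$ and regard $g_m$ as a direction. Since $d\vartheta$ has no mixed terms between groups,

$$(\vartheta\wedge d\vartheta)(g_m,p,q)=\langle\phi_m,g_m\rangle\,d\vartheta(p,q)\ne0.\tag{14}$$

We next realize $g$ on an attracting cycle. Put $u=\phi(g)$, let $\Pi$ be the orthogonal projector onto $u^\perp$, and set

$$A=\frac{gg^\top}{\langle g,u\rangle}+\varepsilon\Pi\succ0.$$

Then $Au=g$ and $B=\varepsilon\,\mathrm D\phi(g)\Pi$. In coordinates $(x,A^{-1}w)$, the linearization depends on $A$ only through $B$. At $B=0$ its eigenvalues are $-\rho$ and $-\beta$, so the cycle attracts for small $\varepsilon$.

By (14) and the submersion property, $\omega\wedge d\omega\ne0$ at this Hessian. A multiple of an exact form has zero wedge with its derivative, so (3) fails.

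Choose a three-dimensional slice of Hessians on which $\omega\wedge d\omega\neq0$. Darboux's theorem says that such a form equals $dz+r^2d\psi$ in suitable local cylindrical coordinates (Geiges, 2008, Section 2.5). It is positive along a small circle in $z=0$. Parameterizing this circle by $y$ violates (4).

For the discrete claim, solve the Lyapunov equation for the linearization along the circle. This gives norms, smooth in $y$, in which the frozen maps contract uniform neighborhoods by a factor $q_0<1$. The distance to the current cycle obeys $r_{t+1}\le(q_0+O(\gamma))r_t+O(\gamma)$, so it stays small forever. The slow gradients and their filtered values then stay in a compact subset of $(0,\infty)$. □

**Corollary A.2 (Spectral rules).** *Let $P$ be positive and analytic on $(0,1)$, and let both matrix dimensions be at least three. On inputs with distinct positive singular values, $\Phi_P$ is a gradient exactly when $P$ is affine.*

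*Proof.* Restrict to diagonal inputs and put $s_i=\sigma_i/\|N\|_F$. For $i\ne j$,

$$\partial_{\sigma_j}P(s_i)=-P'(s_i)s_is_j/\|N\|_F.$$

Symmetry forces $P'(s_i)=P'(s_j)$. A third singular value lets $s_i,s_j$ vary independently, so $P'$ is constant. Conversely, $P(s)=c_0+c_1s$ gives the gradient of $c_0\|N\|_*+c_1\|N\|_F$. □

## B Cycle Energy

From now on $K$ is a semialgebraic unit ball, and $\phi$ is any Borel selection of $\partial h$. In (12), we allow $v$ to be any subgradient at the displayed input. This transition relation is locally bounded and has a closed graph in $(A,z,e,z^+)$. Cycles satisfy $u\in\partial h(Au)$.

Write $\langle x,x'\rangle_A=\langle x,Ax'\rangle$, and let

$$\mathcal M(A)=\{(u,Au):u\in\mathcal U(A)\}$$

be the optimal cycles. We say that $A$ has *gap* $\delta\in(0,\infty]$ if every local maximizer of $|u|_A^2$ on $K$ with value above $V(A)-\delta$ is global.

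**Lemma B.1 (Cycle levels).** *The level $\frac12|u|_A^2$ takes finitely many values on cycles. If $K$ is a product of spectral norm balls, then $h$ is analytic near $A\,\mathcal U(A)$.*

*Proof.* The cycles form a semialgebraic set. It has finitely many components, each connected by piecewise smooth paths. On such a path, $\langle u(t),Au(t_0)\rangle$ is maximal at $t=t_0$. Hence $\langle\dot u,Au\rangle=0$, and the level is constant.

For optimal $u$ and $v\in K$, the inequality $|v|_A^2\le|u|_A^2$ gives $2\langle u-v,Au\rangle\ge|u-v|_A^2$. Thus $\partial h(Au)=\{u\}$. A positive combination of block nuclear norms has a unique subgradient only when every block has full rank, and there it is analytic. □

### B.1 Global Ascent

Throughout the rest of this appendix, $e=0$, and norms and gradients refer to the $A$ inner product. Put

$$d=x-A^{-1}w,\qquad m=x+\theta d,\qquad \Lambda(m)=h(Am)-\tfrac12|m|^2.$$

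Since $\Lambda(m)=\max_{u\in K}\frac12(|u|^2-|m-u|^2)$, its maximum is $V/2$, attained exactly on $\mathcal U(A)$. Also $\Lambda(u)\ge\frac12|u|^2$ on $K$, with equality at cycles. A cycle that is not a local maximizer on $K$ is therefore not a local maximizer of $\Lambda$.

With $\Delta=x^+-x$, the iteration reads

$$v\in\partial h(Am),\qquad\Delta=(1+\rho)(v-x),\qquad d^+=\Delta-\beta d.\tag{15}$$

Define

$$\tau=\frac{1-\rho}{2(1+\rho)},\qquad \kappa=(1+\beta)\tau-\theta,\qquad\kappa'=\frac{(1-\beta)\tau}{1+2\beta}>0.$$

Condition (8) is $\kappa>0$. Our energy is

$$\mathcal E=\Lambda(m)-\frac{1+\beta}{4}\Big(\frac{\kappa}{1+2\beta}+(1-\beta)\tau\Big)|d|^2.$$

**Proposition B.2 (Momentum threshold).** *Let $p=(d^++d)/2$ and $q=(d^+-d)/2$. Every transition satisfies*

$$\mathcal E^+-\mathcal E=D+(1+\beta)\big(\kappa|p|^2+\kappa'|q|^2\big),\tag{16}$$

*where $D=h(Am^+)-h(Am)-\langle v,m^+-m\rangle_A\ge0$. If $\kappa>0$, every trajectory approaches the set of cycles. If $\kappa<0$, this fails on an open set of initial states for some norm.*

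*Proof.* Convexity gives $D\ge0$. From (15),

$$\Delta=(1+\beta)p+(1-\beta)q,\qquad v=\tfrac12(x+x^+)+\tau\Delta.$$

Consequently

$$v-\tfrac12(m+m^+)=\kappa p+(1-\beta)\tau q,\qquad m^+-m=(1+\beta)\Big(p+\frac q{1+2\beta}\Big).$$

The inner product of these two vectors equals $\Lambda(m^+)-\Lambda(m)-D$. Using $4\langle p,q\rangle_A=|d^+|^2-|d|^2$ proves (16).

Trajectories are bounded because $K$ is bounded and $\rho,\beta<1$. If $\kappa>0$, summing (16) gives $d_t\to0$ and $\Delta_t\to0$. Every limit point is a cycle by the closed graph property.

For $\kappa<0$, take $A=I$ on $\mathbb C$. Let $K$ be the regular polygon with vertices $e^{ij\varepsilon}$, where $\pi/\varepsilon$ is a large integer. The periodic response of (15) to $v_t=e^{it\varepsilon}$ is

$$\frac{m_t}{v_t}=\frac{1+\rho}{e^{i\varepsilon}+\rho}\Big(1+\theta\frac{e^{i\varepsilon}-1}{e^{i\varepsilon}+\beta}\Big)=1-i\varepsilon\Big(\frac12+\frac\kappa{1+\beta}\Big)+O(\varepsilon^2).$$

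The last bracket lies in $(0,1/2)$, so the angle between $m_t$ and $v_t$ is below $\varepsilon/2$. Thus $v_t$ is the unique maximizing vertex, and we have a periodic trajectory disjoint from the cycles. Nearby states use the same vertices and converge to it. □

### B.2 Arbitrary Momentum

A compact set $W$ of states is a *trap* for $A$ if it carries a continuous energy with three properties.

- **(T1)** Every transition maps $W$ into its interior.
- **(T2)** The energy increases strictly unless $z^+=z$, and equals the level at cycles.
- **(T3)** $W$ contains $\mathcal M(A)$, and no other cycle in $W$ is a local maximum of the energy.

If $\kappa>0$ and $A$ has gap $\infty$, a product of sufficiently large balls in $x$ and $w$ is a trap, with the second radius chosen after the first. Here (T3) follows from $\mathcal E(x,Ax)=\Lambda(x)$.

**Lemma B.3 (Local traps).** *Let $\beta\in[0,1)$ and $\delta>0$, and suppose $h$ is $C^2$ near $A_0\,\mathcal U(A_0)$. There is one set $W$ that is a trap for every $A$ that is sufficiently close to $A_0$ and has gap $\delta$.*

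*Proof.* We first correct the energy. Let $B=\nabla^2h(Am)A$, where $\nabla^2h$ is the Frobenius Hessian. This operator is self-adjoint and positive semidefinite in the $A$ inner product. The Hessian of $\Lambda$ is $B-I$, so $B\preceq I$ at optimal cycles.

The pair $\zeta=(d,d^+)$ is a continuous function of the state near $\mathcal M(A_0)$, and vanishes exactly at cycles. We have

$$\Delta^+=-\rho\Delta+(1+\rho)(v^+-v),\qquad v^+-v=B(m^+-m)+o(|\zeta|),$$

and $D=\frac12\langle m^+-m,B(m^+-m)\rangle_A+o(|\zeta|^2)$. Together with (15) and (16), these give

$$\zeta^+=J(B)\zeta+o(|\zeta|),\qquad \mathcal E^+-\mathcal E=Q(B)[\zeta]+o(|\zeta|^2).\tag{17}$$

Here $J(\mu)$ is a $2\times2$ matrix and $Q(\mu)$ is a quadratic form, both affine in $\mu$. The remainders are uniform for $A$ near $A_0$.

The characteristic polynomial of $J(\mu)$ is

$$\chi(z)=(z+\rho)(z+\beta)-\varkappa\mu\big((1+\beta)z+\beta\big),\qquad\varkappa=\frac{(1+\rho)(1+\beta)}{1+2\beta}.$$

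For $0\le\mu\le1$, we have $\chi(-1)>0$, $|\chi(0)|<1$, and $\chi(1)=(1+\rho)(1+\beta)(1-\mu)$. Thus $J(\mu)$ is strictly stable for $\mu<1$. At $\mu=1$, it has one stable root and a simple root one, whose eigenvector has $q=0$. On that eigenvector,

$$Q(1)=(1+\beta)\big(\kappa+\tfrac12(1+\beta)\big)|p|^2>0,$$

because $\kappa>-\theta>-1/3$.

For each $\mu\in[0,1]$, there is therefore a symmetric $\Gamma$ with

$$Q(\mu)+J(\mu)^\top\Gamma J(\mu)-\Gamma\succ0.\tag{18}$$

For $\mu<1$, this follows from the Lyapunov equation. For $\mu=1$, work in an eigenbasis, where $\Gamma$ can adjust every entry except the positive one just computed. Condition (18) is open in $\mu$ and convex in $\Gamma$. A partition of unity and polynomial approximation give a polynomial $\Gamma(\mu)$ satisfying it on a neighborhood of $[0,1]$.

Set $\widetilde{\mathcal E}=\mathcal E+\Gamma(B)[\zeta]$. By (17), (18), and continuity of $B$, there are $c_1,c_2>0$ such that

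$$\widetilde{\mathcal E}^+-\widetilde{\mathcal E}\ge c_1|\zeta|^2,\qquad |\widetilde{\mathcal E}-\Lambda(m)|\le c_2|\zeta|^2\tag{19}$$

near $\{A_0\}\times\mathcal M(A_0)$. This proves (T2).

We next construct $W$. For $A=A_0$, put $X_t=\widetilde{\mathcal E}(z_t)-V/2$, so that $X_t\le c_2|\zeta_t|^2$. If $X_0\ge0$, then (19) gives

$$c_1(1+c_1/c_2)^{j-1}|\zeta_0|^2\le X_j\le c_2|\zeta_j|^2.$$

Triangular form shows that $\|J(\mu)^j\|=O(j)$ uniformly on $[0,1]$. Fix a large $j$. For $z_0$ close enough to $\mathcal M(A_0)$, (17) gives $|\zeta_j|\le O(j)|\zeta_0|$, which forces $\zeta_0=0$. Then $z_0$ is a cycle of level at least $V/2$, so it is optimal.

Hence $\widetilde{\mathcal E}<V/2$ off $\mathcal M(A_0)$ in a small compact neighborhood. Within that neighborhood, let $W=\{\widetilde{\mathcal E}\ge V/2-\varepsilon\}$, where $\varepsilon$ is small and $V/2-\varepsilon$ is not a cycle level. Then (T1) holds, and $W$ shrinks to $\mathcal M(A_0)$ with $\varepsilon$. For nearby $A$, property (T1) and the inclusion $\mathcal M(A)\subset W$ persist by compactness.

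It remains to check (T3). At a state $(x,Ax)$, we have $\zeta=(0,(1+\rho)\nabla\Lambda(x))$. With $c_3=4c_2$,

$$\widetilde{\mathcal E}(x,Ax)\ge\Lambda(x)-c_3|\nabla\Lambda(x)|^2.\tag{20}$$

Choose $W$ and the range of $A$ small enough that all cycles in $W$ have $|u|^2>V(A)-\delta$, and $B-I\preceq I/(8c_3)$ near $W$. A nonoptimal cycle $u$ then has points $x_1$ arbitrarily close with $\Lambda(x_1)>\Lambda(u)$.

Maximize $\Lambda(x)-|x-x_1|^2/(4c_3)$ over a small fixed ball about $u$. On this ball, $\Lambda(x)\le\Lambda(u)+|x-u|^2/(16c_3)$. The maximizer therefore satisfies $|x-x_1|\le|x-u|/2$, and hence $|x-u|\le2|x_1-u|$. It is interior when $x_1$ is close to $u$, so $\nabla\Lambda(x)=(x-x_1)/(2c_3)$. The right side of (20) now equals the maximized value, which is at least $\Lambda(x_1)>\Lambda(u)$. □

## C Noise Selection

Distances in this appendix use the Frobenius norm. Let $e_t=\sigma\xi_t+e'_t$, where each $\xi_t$ is a fresh standard Gaussian and $e'_t$ is determined by the past.

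**Lemma C.1 (Optimal cycles).** *Let $W$ be a trap for $A$, let $O$ be a neighborhood of $\mathcal M(A)$, and let $c>0$. There is $\varepsilon>0$ with the following property. If $t_*$ is the first time that $z_t\notin W$ or $|e'_t|>\varepsilon$, then*

$$\sup_{t\ge e^{c/\sigma^2}}\Pr(z_t\notin O,\ t<t_*)\longrightarrow0\qquad(\sigma\to0),$$

*uniformly over $z_0\in W$ and the process $e'$.*

*Proof.* Write $\mathcal E$ for the energy of the trap, and let $n_0$ be the number of cycle levels. We show that reaching the top level is much more likely than leaving it.

*Leaving.* By (T1) and (T2), a maximizer of $\mathcal E$ on $W$ is an interior cycle. By (T3), the maximizers are exactly $\mathcal M(A)$. In particular, every undisturbed transition from $\mathcal M(A)$ is stationary.

Choose a superlevel set $W_0\subset O\cap W$ whose threshold is below $V/2$ and above all other cycle levels. Undisturbed transitions map $W_0$ into its interior. By compactness and the closed graph property, $W_0$ remains invariant under disturbances of some size $2r_0>0$. For $\varepsilon\le r_0$ and small $\sigma$, the probability of leaving it in one step before $t_*$ is at most

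$$q_\sigma=e^{-r_0^2/(4\sigma^2)}.$$

*Approaching a cycle.* Given $\nu>0$, every sufficiently large $T$ has an $\varepsilon>0$ with the following property. Any trajectory from $W$ with disturbances at most $2\varepsilon$ stays in $W$ for $T$ steps, loses at most $\nu$ of its initial energy, and comes within $\nu$ of a cycle in $W$ at some time in $[T/2,T]$.

Indeed, an undisturbed step at distance at least $\nu/2$ from the cycles gains a uniformly positive amount of the bounded energy. The disturbed statement follows by taking limits of trajectories of length $T$ as $\varepsilon\to0$.

*Following a nearby state.* Suppose the current state is $z$, reset time to zero, and let $\tilde z=z+(\hat x,\hat w)\in W$. With $\beta'=\beta/(1+\beta)$, define

$$\hat x_t=(-\rho)^t\hat x,\qquad \hat w_t=(-\beta')^t\hat w,\qquad\pi_t=A\hat x_t-\beta'^2\hat w_t.$$

Then $\tilde z_t=z_t+(\hat x_t,\hat w_t)$ obeys (12) with the same updates $v_t$ and with disturbance $e_t-\pi_t$. To check this, note that its gradient differs by $\beta'^2\hat w_t$. Its input is unchanged because $(1+\theta)\beta'^2=\theta$, and its buffer equation holds because $-\beta+(1+\beta)\beta'^2=-\beta'$.

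If $|\tilde z-z|\le3r$, then $\frac12\sum_t|\pi_t|^2\le c_4r^2$, with $c_4$ independent of $r$ and $T$. Shifting the Gaussian density and applying Jensen's inequality on a symmetric set gives, for small $\sigma$,

$$\Pr\Big(\max_{t<T}|\sigma\xi_t-\pi_t|\le\varepsilon\Big)\ge e^{-c_4r^2/\sigma^2}\Pr\Big(\max_{t<T}|\sigma\xi_t|\le\varepsilon\Big)\ge\tfrac12e^{-c_4r^2/\sigma^2}.\tag{21}$$

On this event and before $t_*$, the trajectory $\tilde z_t$ has disturbances at most $2\varepsilon$, and the actual trajectory approaches it geometrically.

*Climbing.* Fix $r>0$ with $n_0c_4r^2<\min(c,r_0^2/4)$. The nonoptimal cycles in $W$ form a compact set, by Lemma B.1. By (T3), there is $\nu_1>0$ such that each has a state in $W$ within distance $r$ whose energy is larger by at least $\nu_1$.

Choose $\nu<\min(r,\nu_1/3)$ so that the energy varies by less than $\nu_1/3$ over distance $\nu$, and every state within $2\nu$ of $\mathcal M(A)$ lies in $W_0$. Choose $T$ and $\varepsilon\le r_0$ as above, with $T$ large enough that $|\tilde z_t-z_t|\le\nu$ for $t\ge T/2$.

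We proceed in stages, each ending at its first successful time or at $t_*$. The first stage uses $\tilde z=z$ and brings the state within $2\nu$ of a cycle. If that cycle is not optimal, the next stage uses its nearby improved state as $\tilde z$. On the event in (21), the state then comes within $2\nu$ of a cycle whose level is higher by at least $\nu_1/3$.

At most $n_0$ stages are needed. From any state in $W$, the conditional probability of reaching $W_0$ or $t_*$ within $n_0T$ steps is therefore at least

$$p_\sigma=2^{-n_0}e^{-n_0c_4r^2/\sigma^2}.$$

For $b_t=\Pr(z_t\notin W_0,\ t<t_*)$, we obtain $b_{t+n_0T}\le(1-p_\sigma)b_t+n_0Tq_\sigma$. Thus

$$b_t\le(1-p_\sigma)^{\lfloor t/(n_0T)\rfloor}+n_0Tq_\sigma/p_\sigma.$$

Both terms vanish for $t\ge e^{c/\sigma^2}$, by our choice of $r$. □

## D Slow Averaging

Let $\Psi$ be Borel and locally bounded. Using (4), define

$$F(y)=\operatorname{conv}\big\{\lim_j\Psi(g_j):\ g_j\to g(y,u),\ u\in\mathcal U(A(y))\big\},\qquad \dot y\in-F(y).\tag{22}$$

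The map $F$ is upper semicontinuous with nonempty compact convex values. For $\Psi(g)=g$, it is the Clarke subdifferential $\partial\mathcal V$.

Let $Y$ be compact, with $f$ and $A\succ0$ of class $C^1$ near $Y$. Fix $y_0\in\operatorname{int}Y$ and a time $s_0$ such that no solution of (22) from $y_0$ reaches $\partial Y$ by that time.

**Theorem D.1 (Curvature tracking).** *Assume one of the following.*

*(a) The Hessians $A(y)$, $y\in Y$, have a common gap $\delta>0$, and $h$ is $C^2$ near each $A(y)\,\mathcal U(A(y))$.*

*(b) Condition (8) holds, and every $A(y)$ has gap $\infty$.*

*There are $c_0>0$ and a neighborhood of $\mathcal M(A(y_0))$ with the following property. Fix $z_0$ in that neighborhood and $0<c<c_0$, and set $\gamma=e^{-c/\sigma^2}$. As $\sigma\to0$, the uniform distance on $[0,s_0]$ between the interpolation of $y_t$ at $s=\gamma t$ and the solution set of (22) tends to zero in probability. Under (b), both $z_0$ and $c>0$ are arbitrary.*

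*Proof.* We freeze $y_t$ just before it would leave $Y$. The variables $x_t$ are deterministically bounded, so the interpolated slow paths are uniformly Lipschitz.

By Appendix B, we can cover $Y$ by the half-radius versions of finitely many closed balls $Y_i$, where one set $W_i$ is a trap for every $A(y)$ with $y\in Y_i\cap Y$. By compactness, these traps remain invariant under disturbances of a common size $r_1>0$. Take $c_0=r_1^2/4$. The event

$$|\sigma\xi_t|\le r_1\quad\text{for all }t\le s_0/\gamma$$

then has probability tending to one. For the initial neighborhood, take a trap whose half ball contains $y_0$. Under (b), one large trap accommodates any prescribed $z_0$ and $r_1$.

Fix a tolerance $\nu>0$. For each $\bar y\in Y$, choose a neighborhood $O(\bar y)$ of $\mathcal M(A(\bar y))$ of radius below $\nu$, contained in every $W_i$ with $\bar y\in Y_i$. Apply Lemma C.1 to these traps with exponent $c/2$. Its disturbance is

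$$e'_t=(A(y_t)-A(\bar y))x_t,$$

which is admissible while $y_t$ lies in some ball about $\bar y$. Take the radius of this ball below $\nu$ and below a quarter of every radius in the first cover. Extract a second finite cover by half balls.

Divide $[0,s_0]$ into finitely many intervals, each so short that $y_t$ moves less than half the smallest radius in the second cover. At the start of each interval, choose from both covers a half ball containing $y_t$.

The chosen $Y_i$ contains the path during this interval, the current center $\bar y$, and the previous interval's center. If the previous interval ended with the fast state in its neighborhood $O$, the new interval therefore starts in $W_i$. On the noise event above, the state stays in $W_i$. Lemma C.1 places it in $O(\bar y)$ with probability tending to one, uniformly over times after the first $\gamma^{-1/2}$ steps. This includes the end of the interval, so induction applies.

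Since $\nu$ is arbitrary, the distance from $(y_t,z_t)$ to the compact set

$$\{(y,z):y\in Y,\ z\in\mathcal M(A(y))\}$$

tends to zero in measure over slow time and probability. Transitions from this set are stationary, so $x_{t+1}-x_t\to0$ in the same sense. The slow filter averages bounded gradients with geometric weights, and hence $S_t-g(y_t,x_t)\to0$ as well. Before freezing, $(y,-\dot y)$ therefore approaches the graph of $F$ in measure.

We now use the convergence theorem for differential inclusions (Aubin & Cellina, 1984, Section 1.4). It states that if $F$ is upper semicontinuous with compact convex values, and uniformly Lipschitz paths have $(y,-\dot y)$ approaching its graph almost everywhere, then every uniform limit solves the inclusion. Passing to almost surely convergent subsequences of the errors and applying Arzelà–Ascoli proves the claim up to the freezing time. If freezing occurred by $s_0$ along such a subsequence, a solution would reach $\partial Y$, contrary to the hypothesis. □

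**Corollary D.2 (Descent).** *Along solutions with $\Psi(g)=g$, we have $d\mathcal V/ds=-|\dot y|^2$ almost everywhere. If $\langle\Psi(g),g\rangle\ge0$ for all $g$, then $d\mathcal V/ds\le0$ at almost every time when $\mathcal V$ is differentiable at $y(s)$.*

*Proof.* Fix a time at which $y$ and $\mathcal V\circ y$ are differentiable, and fix an optimal $u$. The function

$$\mathcal V(y(s))-f(y(s))-\tfrac{a^2}2\langle u,A(y(s))u\rangle$$

is nonnegative and vanishes at that time. Hence $d\mathcal V/ds=\langle g(y,u),\dot y\rangle$ for every optimal $u$. Taking the convex combination that represents $-\dot y$ proves the first claim. At a differentiability point of $\mathcal V$, all the vectors $g(y,u)$ coincide, which proves the second. □

## E Explicit Objectives

### E.1 Monotone Norms

Let $A[E]=CE$ on $\mathbb R^{k\times n}$, with $n\ge k$. A *monotone norm* on the positive semidefinite cone is a continuous, convex, positively homogeneous function that is nondecreasing in the semidefinite order and positive away from zero.

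**Theorem E.1 (Objective design).** *The functions $V(C)$ obtained from semialgebraic unit balls in (7) are exactly the semialgebraic monotone norms. For the ball $K_V$ in (10), every $C\succ0$ has gap $\infty$. Under (8), Theorem D.1 therefore applies to every architecture $C(y)$ from every initial fast state.*

*Proof.* The maximum of $\langle C,UU^\top\rangle$ over a semialgebraic unit ball has all the stated properties. Conversely, given $V$, put

$$\mathcal X=\{X\succeq0:\langle C,X\rangle\le V(C)\text{ for all }C\succeq0\}.$$

This set is compact, convex, and semialgebraic. It is closed downward within the cone and contains a positive multiple of $I$. Since $U\mapsto UU^\top$ is convex in the semidefinite order, $K_V=\{U:UU^\top\in\mathcal X\}$ is a unit ball.

At $C\succ0$, take a subgradient $X$ of $V$. Monotonicity gives $X\succeq0$. Homogeneity gives $X\in\mathcal X$ and $\langle C,X\rangle=V(C)$. Because $n\ge k$, we can factor $X=UU^\top$, so (7) returns $V$.

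Finally, write any $U\in K_V$ as $X_0^{1/2}O$ with $OO^\top=I$. The continuous path $((1-t)X_0+tX)^{1/2}O$ stays in $K_V$. Its value is affine in $t$ and strictly increasing unless $U$ is optimal. □

### E.2 Block Decoupling

**Corollary E.2 (Blockwise Muon).** *For exact Muon on row blocks with unit radii, $V$ is given by (11), and Theorem D.1(a) applies at every momentum.*

*Let $C=C_0+Z$, where $C_0\succ0$ is block diagonal and the slow variable $Z$ is symmetric with zero diagonal blocks. Take $f=0$, $\Psi(g)=g$, and $\|Z(0)\|_F<\lambda_{\min}(C_0)$. Every limiting path satisfies*

$$\|Z(s)\|_F\le\max\{0,\ \|Z(0)\|_F-a^2s/2\}.$$

*Without splitting the rows, $Z(s)$ is constant.*

*Proof.* The covariance set is $\{X\succeq0:X_{ll}\preceq I\}$. It is convex, so the path argument above gives gap $\infty$. Lemma B.1 supplies smoothness. Maximizers of a strictly convex function are extreme points, so optimal blocks have orthonormal rows. This proves (11).

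For $Z\ne0$, the matrix $I+Z/\|Z\|_F$ is feasible. Every optimal $X$ therefore satisfies $\langle Z,X\rangle\ge\|Z\|_F$. Along the flow,

$$\frac d{ds}\tfrac12\|Z\|_F^2\le-\tfrac{a^2}2\|Z\|_F.$$

This proves the bound and keeps $C$ positive definite. Without splitting, $V=\operatorname{tr}C_0$ is independent of $Z$. □

For two blocks, feasibility in (11) is $\|X_{12}\|_{\rm op}\le1$, which gives the formula in Section 5.2.

### E.3 Other Landscapes

A single unsplit Muon layer satisfies the hypothesis without whitening. Let $A[E]=CER$ with $C,R\succ0$, and assume $k\le n$ by transposition. A local maximizer has $UU^\top=I$. First order variation under right rotations makes $U^\top CU$ commute with $R$, and plane rotations force their eigenvalues into the same order (Brockett, 1991). Every local maximizer thus has value $\sum_{i\le k}\lambda_i(C)\lambda_i(R)$, with eigenvalues in decreasing order, and the gap is infinite.

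Some hypothesis is needed for narrow split layers. Take two rows, one column, and

$$C=\begin{pmatrix}1&y\\y&1\end{pmatrix},\qquad |y|<1.$$

Both $(1,1)^\top$ and $(1,-1)^\top$ are cycles of the rowwise update. They attract because the update is locally constant. Their forces on $y$ are $a^2$ and $-a^2$, so the slow direction depends on the initial fast state. With two columns, Corollary E.2 gives the single objective $V=2+2|y|$.
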